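\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A simpler proof of the Master Theorem\\ for sparse directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Master Theorem of Coste and Stephan, which locates the isolated eigenvalues of a sparse weighted random digraph and computes the overlaps of their eigenvectors. The proof inverts $I-zX$, where $X$ is the centered adjacency matrix, by means of a sum over self-avoiding paths. It needs two estimates: a second moment for long walks and a crude count of short ones. The errors on outliers and overlaps are polynomially small, and the operator norm in the detection threshold can be replaced by a spectral radius.
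\end{abstract}

\section{Introduction}

A directed network can be clustered from the eigenvectors of its adjacency matrix, with no preprocessing, even when its mean degree is bounded. The theory behind this fact is the Master Theorem of \cite{CS}. Each eigenvalue of the expected matrix above an explicit threshold produces an outlier, there are no other outliers, and the correlations between observed and expected eigenvectors have explicit asymptotics.

The statement is short, but its proof draws on several long papers. Our aim is to derive all of it from one observation: \emph{one more step turns a self-avoiding path into either a longer path or a path ending in a cycle, and walks of both kinds are determined by their starting point and their edges}. The first half of this sentence is a formula for the resolvent. The second half says that the terms of the formula are orthogonal, however long the walks are.

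\paragraph{Outliers of sparse directed networks: overview and related work.}
The model is the weighted, inhomogeneous, directed Erd\H{o}s-R\'enyi graph.

\begin{definition}\label{def:model}
Given $P\in[0,1]^{n\times n}$ and $W\in\mathbb{R}^{n\times n}$, the weighted adjacency matrix $A$ has independent entries, with $A_{x,y}=W_{x,y}$ with probability $P_{x,y}$ and $A_{x,y}=0$ otherwise.
\end{definition}

The proof in \cite{CS} follows the high-trace method of \cite{Mas} and \cite{BLM}, and imports its technical estimates from \cite{SM} and \cite{BCN}. It uses a coupling with Galton-Watson trees, martingales on these trees, concentration of local functionals, a tangle-free decomposition, bounds on high traces, and a perturbation theory for large powers of $A$.

A lighter approach to eigenvalues goes through the reverse characteristic polynomial \citep{BCG}. One proves its tightness as a random analytic function, and identifies its limit through a limit theorem for traces. \cite{Cos} obtained in this way the eigenvalue part of the Master Theorem for homogeneous unweighted graphs, and pointed out that the argument does not give eigenvectors. \cite{HL} treat centered matrices with a variance profile, and \cite{MR} bound the number of outliers by Jensen's formula. Low-rank means are studied at diverging degree by \cite{HLN} and \cite{HP}. In the homogeneous unweighted case, \cite{CZ} show that the bound on the bulk is attained. We know of no earlier proof of the full Master Theorem that avoids high traces.

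Several of our ingredients have a history. Matrices of self-avoiding paths appear in \cite{Mas}, and second moments of centered path sums are central in \cite{MNS} and \cite{HS}. Extending a self-avoiding walk by one step and collecting the resulting ``tadpoles'' is a classical enumeration device \citep{Syk}. The closest idea is in \cite{BSXY}, where a sum over self-avoiding paths is compared with the resolvent of a dense symmetric Gaussian matrix. The passage from the resolvent to the outliers is the usual finite-rank argument \citep{BGN,Tao}.

\paragraph{Contributions.}
We prove the whole Master Theorem, eigenvectors included, without traces, branching processes, or weak convergence of random analytic functions. The main point is to invert the error term in the path formula for the resolvent. This term is not small, because the graph has short cycles, but its short part is a contraction for the supremum norm and its long part has a small Frobenius norm. Apart from elementary linear algebra, we only use Markov's inequality and the argument principle.

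\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$. For a vector $u$, $|u|_p$ is the $p$-norm, $|u|=|u|_2$, and $u^2$ is the entrywise square; $\one$ is the all-one vector. For a matrix $M$, $\|M\|$ is the operator norm, $\|M\|_F$ the Frobenius norm, and $\|M\|_\infty=\max|M_{x,y}|$. An event holds with high probability (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

\section{The Master Theorem}

Let $A$ be as in Definition \ref{def:model}, where $P$ and $W$ depend on $n$. Set
\[
Q_{x,y}=\E[A_{x,y}]=P_{x,y}W_{x,y},\qquad K_{x,y}=\E[A_{x,y}^2]=P_{x,y}W_{x,y}^2 .
\]
The hypotheses are those of \cite{CS}, with $c>0$ a constant.
\begin{enumerate}
\item $\|P\|_\infty=O(1/n)$ and $\|W\|_\infty=O(1)$.
\item $Q$ is diagonalizable over $\mathbb{R}$ and has rank $r=O(1)$. Its nonzero eigenvalues $\mu_1,\dots,\mu_r$, listed by decreasing modulus, satisfy $|\mu_i|>c$ and $|\mu_i-\mu_j|>c$ for $i\ne j$.
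\item The associated real unit eigenvectors, $\varphi_i$ on the right and $\xi_i$ on the left, satisfy $|\varphi_i|_\infty,|\xi_i|_\infty=O(n^{-1/2})$.
\end{enumerate}
With $\rho=\|K\|$, the detection threshold is $\vartheta=\max(\sqrt\rho,\|W\|_\infty)$. Let $r_0$ be the number of indices $i$ with $|\mu_i|>\vartheta$. As in the original proof, this inequality is understood uniformly in $n$:
\begin{equation}\label{gap}
|\mu_i|\ge\vartheta+c\qquad(i\in[r_0]).
\end{equation}

\begin{definition}
For $i\in[r_0]$, the right and left \textbf{eigendefects} are
\[
R_i=|(K-\mu_i^2I)^{-1}\varphi_i^2|_1,\qquad L_i=|(K^*-\mu_i^2I)^{-1}\xi_i^2|_1 .
\]
\end{definition}

\begin{theorem}[Master Theorem]\label{thm:main}
There is a constant $\delta>0$ such that the following holds w.h.p. The matrix $A$ has simple real eigenvalues $\lambda_1,\dots,\lambda_{r_0}$ with $|\lambda_i-\mu_i|\le n^{-\delta}$, and its other $n-r_0$ eigenvalues have modulus at most $\vartheta+o(1)$. If $u_i$ and $v_i$ are right and left unit eigenvectors of $A$ for $\lambda_i$, then for all $i\in[r_0]$ and $j\in[r]$,
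\begin{equation}\label{overlaps}
\left||\langle u_i,\varphi_j\rangle|-\frac{|\langle\varphi_i,\varphi_j\rangle|}{|\mu_i|\sqrt{R_i}}\right|\le n^{-\delta},
\qquad
\left||\langle v_i,\xi_j\rangle|-\frac{|\langle\xi_i,\xi_j\rangle|}{|\mu_i|\sqrt{L_i}}\right|\le n^{-\delta}.
\end{equation}
\end{theorem}

\begin{remark}[On the hypotheses]
In \cite{CS}, convention \eqref{gap} appears in the proof, where $\vartheta/|\mu_{r_0}|$ is kept away from $1$ independently of $n$. Some such convention is necessary. Take two blocks of size $n/2$ with no edges between them, edge probability $2/n$ inside each, and weights $+1$ in the first block and $-1$ in the second. Multiplying $P$ by $1+e^{-n}$ on one block gives $r_0=1$, with $\mu_1\to1$ or $\mu_1\to-1$ according to the block chosen. The two laws of $A$ are at total variation distance $o(1)$. So, with any fixed rule for ties, the eigenvalue of largest modulus cannot follow $\mu_1$ in both models.

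Without \eqref{gap}, our proof still gives the outlier and the overlaps for each $\mu_i$ that stays above $\vartheta+c$. It also shows that every eigenvalue of $A$ of modulus at least $\vartheta+\varepsilon$, for fixed $\varepsilon>0$, is within $o(1)$ of some $\mu_j$.
\end{remark}

When $K$ is not normal, its spectral radius can be smaller than its norm. The same proof then gives a better threshold, which is the one used for block models in \cite{CS}.

\begin{proposition}\label{prop:radius}
Theorem \ref{thm:main} remains true if $\rho$ is the spectral radius of $K$, with $\vartheta$, $r_0$ and \eqref{gap} changed accordingly.
\end{proposition}

Theorem \ref{thm:main} is proved in full in Appendices \ref{app:overview} and \ref{app:path}, and Proposition \ref{prop:radius} in Appendix \ref{app:radius}.

\section{Conclusion and open directions}

The proof gives each half of the threshold its own role. The condition $|\lambda|>\sqrt\rho$ makes the sums over long walks converge in mean square, and the condition $|\lambda|>\|W\|_\infty$ prevents a short cycle from creating an eigenvalue at $\lambda$. The eigendefects arise as squared norms of sums over paths.

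We have worked under the $O(1)$ hypotheses of the Master Theorem, and have not treated the variants with slowly growing parameters mentioned in a remark of \cite{CS}. It would be interesting to find an equally short argument for the non-backtracking matrix of an undirected graph.

\appendix

\section{From paths to Theorem \ref{thm:main}}\label{app:overview}

We first state a result on the centered matrix $X=A-Q$, the Path Theorem, and deduce the Master Theorem from it.

\subsection{Warmup: normalization and notations}

\paragraph{Orders of magnitude.}
For a sequence of random variables $Y=Y_n$, we write $Y\preceq1$ if it is bounded in probability, and $Y\ll1$ if for some constant $\delta>0$ we have $|Y|\le n^{-\delta}$ w.h.p. By Markov's inequality, these follow from $\E|Y|=O(1)$ and from $\E|Y|=O(n^{-2\delta})$ respectively. If $Y\preceq1$ and $Y'\ll1$, then $YY'\ll1$.

\paragraph{Normalization.}
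Fix a constant $d\ge1$ with $\|P\|_\infty\le d/n$, and let $n$ be large. If $r=0$ then $A=0$ and there is nothing to prove. Otherwise $c<\|Q\|\le d\|W\|_\infty$, so $\vartheta$ is bounded away from $0$ and $\infty$. Dividing $W$ by $\vartheta$ preserves the hypotheses (with a new $c$), the eigenvectors, and the products $\mu_i^2R_i$ and $\mu_i^2L_i$. We therefore assume $\vartheta=1$. The entries of $X$ are then independent and centered, with
\begin{equation}\label{moments}
|X_{x,y}|\le1,\qquad \E|X_{x,y}|\le 2d/n,\qquad \E[X_{x,y}^2]=(1-P_{x,y})K_{x,y}.
\end{equation}
The entries of $K$ are at most $d/n$, so its rows and columns have Euclidean norm at most $d/\sqrt n$. Since $\|K\|\le1$, and $K^k=KK^{k-2}K$ for $k\ge2$,
\begin{equation}\label{Kbounds}
(K^k)_{x,y}\le d^2/n\quad(k\ge1),\qquad \langle\one,K^k\one\rangle\le n\quad(k\ge0).
\end{equation}

\paragraph{Spectral decomposition.}
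Write $Q=\Phi\Sigma\Psi^*$, where $\Sigma=\mathrm{diag}(\mu_1,\dots,\mu_r)$, $\Phi=(\varphi_1,\dots,\varphi_r)$, $\Psi=(\psi_1,\dots,\psi_r)$ and $\Psi^*\Phi=I$. We have $|\psi_i|=O(1)$, because $\|Q\|\le d$ and
\[
\varphi_i\psi_i^*=\frac{Q}{\mu_i}\prod_{j\ne i}\frac{Q-\mu_jI}{\mu_i-\mu_j}.
\]

\subsection{The Path Theorem: self-avoiding paths nearly invert $I-zX$}

A \emph{walk} of length $|\gamma|=k\ge0$ is any sequence $\gamma=(x_0,\dots,x_k)$ in $[n]$. Its edges are the ordered pairs $(x_{s-1},x_s)$, and for a matrix $M$ we set $M_\gamma=\prod_{s=1}^kM_{x_{s-1},x_s}$. The walk is a \emph{path} if its vertices are distinct. It is a \emph{tadpole} if $x_0,\dots,x_{k-1}$ are distinct and $x_k$ is one of them.

Let $(S_k)_{x,y}$ be the sum of $X_\gamma$ over the paths of length $k$ from $x$ to $y$, and let $(T_k)_{x,y}$ be the same sum over tadpoles. Then $S_0=I$. The one-step extensions of paths are exactly the paths of positive length and the tadpoles, so $S_{k-1}X=S_k+T_k$. Hence the matrix polynomials $S(z)=\sum_{k\ge0}z^kS_k$ and $T(z)=\sum_{k\ge1}z^kT_k$ satisfy
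\begin{equation}\label{identity}
\boxed{\,S(z)(I-zX)=I-T(z).\,}
\end{equation}

\begin{theorem}[Path Theorem]\label{thm:path}
Fix $t\in(0,1)$. Let $f,g\in\mathbb{R}^n$ be deterministic, with $|f|_\infty=O(n^{-1/2})$ and $|g|=O(1)$. Suprema are over the complex disk $|z|\le t$.
\begin{enumerate}
\item The vector $S(z)f$ has the same overlaps as $f$, and it is bounded and Lipschitz in $z$:
\begin{equation}\label{P1}
\sup|\langle g,S(z)f\rangle-\langle g,f\rangle|\ll1,\qquad \sup\big(|S(z)f|+|S'(z)f|\big)\preceq1 .
\end{equation}
\item W.h.p.\ $I-zX$ is invertible on the whole disk, and
\begin{equation}\label{P2}
\sup|(I-zX)^{-1}f-S(z)f|\ll1 .
\end{equation}
\item For a deterministic $z\in[-t,t]$, which may depend on $n$,
\begin{equation}\label{P3}
|S(z)f|^2-\langle\one,(I-z^2K)^{-1}f^2\rangle\ll1 .
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Master Theorem = Path Theorem + an $r\times r$ determinant}

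\paragraph{Eigenvalues.}
Fix $t$ with $1<1/t<1+c/2$. W.h.p.\ we can define, for all $|\lambda|\ge1/t$,
\[
U(\lambda)=(I-X/\lambda)^{-1}\Phi,\qquad \Delta(\lambda)=\Sigma\,(\Psi^*U(\lambda)-I).
\]
By \eqref{P1} and \eqref{P2} with $f=\varphi_j$ and $g=\psi_i$, we have $\eta:=\sup_{|\lambda|\ge1/t}\|\Delta(\lambda)\|\ll1$. We work on the event $\eta<1/t-1$. Since $A=X+\Phi\Sigma\Psi^*$, the identity $\det(I-MN)=\det(I-NM)$ gives
\[
\det(\lambda I-A)=\lambda^{-r}\det(\lambda I-X)\,\det(\lambda I-\Sigma-\Delta(\lambda)).
\]
So the eigenvalues of $A$ in $\{|\lambda|\ge1/t\}$ are, with multiplicities, the zeros of the last factor.

Let $s\in[0,1]$. As $\Sigma$ is diagonal, any zero of $\det(\lambda I-\Sigma-s\Delta(\lambda))$ in this region is within $\eta$ of some $\mu_i$. Then $|\mu_i|\ge1/t-\eta>1$, so $i\in[r_0]$. The closed disks of radius $c/2$ around $\mu_1,\dots,\mu_{r_0}$ are disjoint and lie in $\{|\lambda|>1/t\}$, and their boundaries carry no zero since $\eta<c/2$. By the argument principle, the number of zeros in each disk does not depend on $s$, and at $s=0$ it is one.

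Each disk thus contains exactly one eigenvalue $\lambda_i$ of $A$. It is simple, it is real by conjugation symmetry, and $|\lambda_i-\mu_i|\le\eta$. All other eigenvalues have modulus less than $1/t$. Since $t$ can be arbitrarily close to $1$, their moduli are at most $1+o(1)$.

\paragraph{Eigenvectors.}
Keep one value of $t$ fixed, and let $Au=\lambda_iu$ with $u\ne0$. This equation reads $u=U(\lambda_i)w$, where $w=\lambda_i^{-1}\Sigma\Psi^*u$. In particular $w\ne0$, and we scale $u$ so that $|w|=1$ and $w(i)\ge0$. Applying $\Sigma\Psi^*$ to $u=U(\lambda_i)w$ yields
\[
(\lambda_iI-\Sigma)w=\Delta(\lambda_i)w .
\]
Hence $|w(j)|\le2\eta/c$ for $j\ne i$, and $w$ is within $O(\eta)$ of the $i$-th basis vector. By \eqref{P2}, $|u-S(1/\lambda_i)\Phi w|\ll1$. The second bound in \eqref{P1} lets us replace $\Phi w$ by $\varphi_i$ and then $\lambda_i$ by $\mu_i$, so that
\[
|u-S(1/\mu_i)\varphi_i|\ll1 .
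\]
The matrix $(I-K/\mu_i^2)^{-1}=\sum_{k\ge0}\mu_i^{-2k}K^k$ has nonnegative entries, and the first term of the series is $I$. Therefore $\langle\one,(I-K/\mu_i^2)^{-1}\varphi_i^2\rangle=\mu_i^2R_i\ge1$. Now \eqref{P1} and \eqref{P3} give
\[
\langle\varphi_j,u\rangle-\langle\varphi_j,\varphi_i\rangle\ll1,\qquad |u|^2-\mu_i^2R_i\ll1 .
\]
Dividing by $|u|$ proves the first half of \eqref{overlaps}. The second half is the first one applied to $A^*$, which satisfies the same hypotheses with $Q^*$ and $K^*$ in place of $Q$ and $K$. \qed

\section{Proof of the Path Theorem}\label{app:path}

A walk is \emph{short} if its length is at most
\[
\ell=\left\lfloor\frac{\log n}{20\log(18d)}\right\rfloor ,
\]
and \emph{long} otherwise. We split $S=S_\le+S_>$ and $T=T_\le+T_>$ accordingly, often omitting $z$. Note that $\sum_{k>\ell}k^Ct^k\ll1$ for every constant $C$.

\subsection{Long walks are controlled by orthogonality}

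\begin{lemma}\label{lem:long}
For every $k\ge1$,
\[
\E|S_kf|^2\le d^2|f|^2,\qquad \E\langle g,S_kf\rangle^2\le\frac{d^2}{n}|f|^2|g|^2,\qquad
\E\|T_k\|_F^2=\sum_{\substack{\gamma\text{ tadpole}\\|\gamma|=k}}\E[X_\gamma^2]\le d^2k .
\]
\end{lemma}

\begin{proof}
Paths and tadpoles never repeat an edge. For such walks $\E[X_\gamma^2]\le K_\gamma$, and $\E[X_\gamma X_{\gamma'}]=0$ unless $\gamma$ and $\gamma'$ have the same edge set.

A path of positive length is determined by its edge set. So the entries of $S_k$ are pairwise orthogonal, and $\E[(S_k)_{x,y}^2]\le(K^k)_{x,y}\le d^2/n$. This gives the first two bounds.

A tadpole is determined by its edge set and its starting point, which gives the equality. Cutting each tadpole into a tail of length $j$ and a cycle of length $k-j$, we bound the sum by
\[
\sum_{j=0}^{k-1}\sum_{x,y}(K^j)_{x,y}(K^{k-j})_{y,y},
\]
which is at most $d^2k$ by \eqref{Kbounds}.
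\end{proof}

Uniformity in $z$ follows from the triangle inequality. For instance,
\[
\E\sup\|T_>(z)\|\le\sum_{k>\ell}t^k\,\E\|T_k\|_F\le d\sum_{k>\ell}\sqrt k\,t^k .
\]
In the same way, the suprema of $|S_>f|$, $|Sf|$, $|S'f|$ and $|\langle g,(S-I)f\rangle|$ have expectations $O(t^\ell)$, $O(1)$, $O(1)$ and $O(n^{-1/2})$ respectively. This proves \eqref{P1}, together with
\begin{equation}\label{tails}
\sup\|T_>\|\ll1,\qquad \sup|S_>f|\ll1 .
\end{equation}

\subsection{Short walks are controlled by counting}

A \emph{bundle} $\Gamma$ is a list of at most four short walks, each a path or a tadpole. Let $v(\Gamma)$ and $e(\Gamma)$ be its numbers of distinct vertices and distinct edges, and set
\[
\chi(\Gamma)=v(\Gamma)-e(\Gamma),\qquad \pi(\Gamma)=(2d/n)^{e(\Gamma)} .
\]
By \eqref{moments}, the product $X_\Gamma$ of the $X_\gamma$ over the list satisfies $\E|X_\Gamma|\le\pi(\Gamma)$.

\begin{lemma}\label{lem:short}
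For $j\in\{-1,0,1\}$, we have $\displaystyle\sum_{\Gamma:\,\chi(\Gamma)\le j}\pi(\Gamma)=O(n^{j+1/4})$.
\end{lemma}

\begin{proof}
Read the walks one after another, vertex by vertex. This takes at most $m=4\ell+4$ moves, each of one of five kinds.
\begin{center}
\begin{tabular}{l|ccc}
move & choices, at most & factor in $\pi$ & change in $\chi$\\ \hline
start at a new vertex & $n$ & $1$ & $+1$\\
start at an old vertex & $m$ & $1$ & $0$\\
follow an old edge & $3$ & $1$ & $0$\\
new edge to a new vertex & $n$ & $2d/n$ & $0$\\
new edge to an old vertex & $m$ & $2d/n$ & $-1$
\end{tabular}
\end{center}
The third line holds because each walk leaves a given vertex at most once. There are at most $6^m$ sequences of kinds. Fix one, with $p$ moves of the first kind and $q$ of the last, where $\chi=p-q\le j$. Since $m\le n$, the sum of $\pi$ over the corresponding bundles is at most
\[
n^pm^{4-p}(3d)^m(m/n)^q=m^4(3d)^m(n/m)^{p-q}\le m^5(3d)^mn^j .
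\]
The total is at most $m^5(18d)^mn^j$, and $(18d)^{4\ell}\le n^{1/5}$.
\end{proof}

\subsection{Proving \eqref{P2}: short tadpoles form a contraction}

\paragraph{Row sums.}
Let $h(x)=\sum_\gamma t^{|\gamma|}|X_\gamma|$, the sum being over short tadpoles starting at $x$. For $|z|\le t$ and any vector $w$,
\begin{equation}\label{rows}
|(T_\le w)(x)|\le h(x)\,|w|_\infty .
\end{equation}
Let $Z=\sum|X_\gamma X_{\gamma'}|$, the sum being over ordered pairs of distinct short tadpoles with a common starting point. Neither tadpole is a prefix of the other, so they part at some vertex. In their union, this vertex has two outgoing edges and every vertex has at least one. Thus $\chi\le-1$, and Lemma \ref{lem:short} gives $\E Z=O(n^{-3/4})$. (This is our counterpart of the tangle-free property of \cite{BLM}.)

Now expand $h(x)^2$ into diagonal and cross terms. Every term of $h(x)$ is at most $t$, so $h(x)^2\le t\,h(x)+Z$, whence $h(x)\le t+\sqrt Z$. Summing the same expansion over $x$ and using Lemma \ref{lem:long}, we get $\E|h|^2\le d^2\sum_kkt^{2k}+\E Z=O(1)$. Therefore
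\[
|h|_\infty\le\frac{1+t}2\quad\text{w.h.p.},\qquad |h|\preceq1 .
\]

\paragraph{Inversion.}
Iterating \eqref{rows} and using $|w|_\infty\le|w|$ gives $\|T_\le^k\|\le|h|\,|h|_\infty^{k-1}$ for all $k\ge1$. So w.h.p.\ the Neumann series of $T_\le$ converges on the whole disk, and
\[
\sup\|(I-T_\le)^{-1}\|\le1+\frac{2|h|}{1-t}\preceq1 .
\]
Since $\sup\|T_>\|\ll1$, w.h.p.\ $I-T$ is also invertible on the disk, and $\sup\|(I-T)^{-1}\|\preceq1$. By \eqref{identity}, $I-zX$ is then invertible, and
\[
(I-zX)^{-1}f-Sf=(I-T)^{-1}\big(T_>Sf+T_\le S_>f+T_\le S_\le f\big).
\]
The first two terms in the bracket have norm $\ll1$ uniformly in $z$, by \eqref{P1}, \eqref{tails} and $\|T_\le\|\le|h|$. For the third,
\[
\sup|T_\le S_\le f|\le\sup|T_\le S_\le f|_1\le|f|_\infty\sum|X_\gamma X_{\gamma'}| ,
\]
where $\gamma$ is a short tadpole and $\gamma'$ is a short path starting at the end of $\gamma$. A tadpole has as many edges as vertices, and each new vertex of $\gamma'$ brings a new edge, so $\chi\le0$. By Lemma \ref{lem:short}, the right-hand side has expectation $O(n^{-1/4})$. This proves \eqref{P2}.

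\subsection{Proving \eqref{P3}: a mean and a variance}

By \eqref{P1} and \eqref{tails}, we may replace $|S(z)f|^2$ by
\[
Y=|S_\le(z)f|^2=\sum_{\gamma,\gamma'}z^{|\gamma|+|\gamma'|}X_\gamma X_{\gamma'}f(\gamma)f(\gamma').
\]
Here the sum is over pairs of short paths with a common starting point, and $f(\gamma)$ is the value of $f$ at the last vertex of $\gamma$.

\paragraph{The variance.}
Two terms of $Y$ are independent unless they share an edge. If they do, their four paths form a connected bundle $\Gamma$, so $\chi(\Gamma)\le1$. The mean of their product and the product of their means are then both at most $|f|_\infty^4\pi(\Gamma)$ in absolute value. By Lemma \ref{lem:short}, $\mathrm{Var}(Y)=O(n^{-2}n^{5/4})$, and so $Y-\E Y\ll1$.

\paragraph{The mean.}
By orthogonality, $\E Y$ is the sum of $z^{2|\gamma|}\E[X_\gamma^2]f(\gamma)^2$ over short paths. We compare it with
\[
\langle\one,(I-z^2K)^{-1}f^2\rangle=\sum_{\text{all walks }\gamma}z^{2|\gamma|}K_\gamma f(\gamma)^2 .
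\]
By \eqref{Kbounds}, long walks contribute $O(t^{2\ell})$ to this sum. Each of the $n^{k+1}$ walks of length $k\le\ell$ contributes $O(d^kn^{-k-1})$. At most $k^2n^k$ of them are not paths, and for paths \eqref{moments} gives $0\le K_\gamma-\E[X_\gamma^2]\le(kd/n)K_\gamma$. The two sums therefore differ by $O(t^{2\ell}+\ell^3d^\ell/n)$, which is $\ll1$ since $d^\ell\le n^{1/20}$. This proves \eqref{P3}, and completes the proofs of Theorems \ref{thm:path} and \ref{thm:main}. \qed

\section{Master Theorem with the spectral radius of $K$}\label{app:radius}

\begin{proof}[Proof of Proposition \ref{prop:radius}]
Normalize $\vartheta=1$ as before, so that $K$ has spectral radius at most $1$ and $\|K\|_F\le d$. We used $\|K\|\le1$ only to obtain \eqref{Kbounds} and to expand $(I-z^2K)^{-1}$. It suffices to bound $\|K^k\|$ by a polynomial in $k$ that does not depend on $n$. Indeed, \eqref{Kbounds} and Lemma \ref{lem:long} then hold with extra polynomial factors in $k$, and these bounds are only ever summed against geometric weights.

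Put $K$ in upper triangular form by a unitary change of basis. The partial sums of its squared column norms increase from $0$ to at most $d^2$. Make a singleton of each index at which their integer part increases. This cuts $[n]$ into $p\le2d^2+1$ consecutive intervals, each of which is a singleton or has columns of total squared norm at most $1$.

Write the triangular matrix as $D+N$, where $D$ is its block diagonal part for these intervals. Each block of $D$ is an eigenvalue of $K$ or has Frobenius norm at most $1$, so $\|D\|\le1$. The matrix $N$ is strictly block upper triangular, with $\|N\|\le d$. Any product of $D$'s and $N$'s with at least $p$ factors $N$ vanishes, and hence
\[
\|K^k\|\le\sum_{j<p}\binom kj d^j . \qedhere
\]
\end{proof}

\end{document}
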